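# When the Generalized Hebbian Algorithm Finds Sparse Features in a Repeated Eigenspace

Claude

*Autonomous unpublished manuscript*

**Abstract**—*When the input correlation matrix has a repeated eigenvalue, all orthonormal bases of its eigenspace give the same reconstruction error. We show that the Generalized Hebbian Algorithm can nevertheless select a sparse basis. We assume bounded, independent, identically distributed inputs with positive definite correlation, suitably bounded random initial weights, and learning rates $\gamma_0(t+1)^{-\alpha}$ with $\gamma_0$ small and $0<\alpha\le1$. For $\alpha\le1/2$ and any multiplicity, a weighted time average of the co-activity of the tied outputs is asymptotically proportional to the square root of its least possible value, up to factors depending on the multiplicity and on fourth moments. If the eigenspace has a basis of features that are never active together, the network converges to that basis with probability one whenever $2/5<\alpha\le1/2$. If, in addition, each feature occurs with nondegenerate activity outside the eigenspace, this probability is zero for every other $\alpha$.*

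**Keywords**—Hebbian learning, Principal components, Repeated eigenvalues, Sparse coding, Stochastic approximation.

## INTRODUCTION

The Generalized Hebbian Algorithm (GHA) of Sanger (1989) trains a linear network to find the leading eigenvectors of its input correlation matrix. Sanger's analysis takes the eigenvalues to be distinct and sets the repeated case aside as routine. Symmetry, however, forces eigenvalues to repeat, and one of his experiments shows why this matters.

In that experiment the network sees two textures, one of horizontal and one of vertical line segments. It learns a horizontal and a vertical edge detector, each of which prefers one texture. In an ensemble with the symmetry of the square, these two masks have the same eigenvalue. Their diagonal combinations reconstruct the input equally well, but have the same variance on both textures. Does the algorithm have any reason to prefer the useful pair?

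The averaged differential equation suggests that it does not, since it depends only on the correlation matrix. Such ties are usually resolved by rotating the components afterward (Jolliffe, 1989) or by using nonlinear units (Hyvärinen & Oja, 1998; Kanavati, Katsnith, & Tsuneki, 2023).

In this paper we show that sampling noise gives the unmodified algorithm a preference for outputs that are seldom active together. We bound the strength of this preference from both sides, and we find the learning rates for which it leads to exact recovery of mutually exclusive features. We also show that the explicitly normalized Hebbian rule can fail on inputs for which GHA succeeds.

## 1. TIED OUTPUTS

Let the inputs $x(t)\in\mathbb R^N$ be independent and identically distributed, with $|x|^2\le B$. Let $Q=E[xx^T]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. The weights form an $M\times N$ matrix $C$ with rows $c_i$, and the outputs are $y=Cx$. The algorithm is

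$$C(t+1)=C(t)+\gamma_t\,h(C(t),x(t)),\qquad h(C,x)=yx^T-\mathrm{LT}[yy^T]\,C, \tag{1}$$

where LT keeps the entries on and below the diagonal. Throughout,

$$\gamma_t=\gamma_0(t+1)^{-\alpha},\qquad 0<\alpha\le1,\qquad 0<\gamma_0\le 1/(8MB).$$

The initial matrix is independent of the inputs, has a density, and has operator norm at most 2. The weights are never normalized or clipped.

Suppose that $\lambda=\lambda_{m+1}=\dots=\lambda_{m+d}$ has multiplicity exactly $d\ge2$, with eigenspace $F$, and that $M\ge m+d$. We call $c_{m+1},\dots,c_{m+d}$ the *tied rows*. Later rows do not affect them, so we take $M=m+d$. Their *co-activity* is

$$J(C)=\sum_{m<i<j\le m+d}E_x[y_i^2y_j^2].$$

Let $J_*$ be the minimum of $J$ over orthonormal bases of $F$, attained at $f_1,\dots,f_d$. Write $x_F$ for the projection of $x$ on $F$, and put

$$z_j=f_j\cdot x,\qquad \kappa=\min_jE[z_j^4],\qquad \mu=E|x_F|^4 .$$

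For any orthonormal basis of $F$, the fourth moments of the outputs sum to $\mu-2J$. Minimizing $J$ is therefore the familiar criterion of maximal total kurtosis. Let $D(C)$ be the distance from the tied rows to the nearest signed permutation of $f_1,\dots,f_d$. We use the time averages

$$\langle J\rangle_n=\sum_{t<n}\gamma_t^2J(C(t))\Big/\sum_{t<n}\gamma_t^2 .$$

**Theorem 1:** *Let $\alpha\le1/2$. There is a constant $K_d$, depending only on $d$, such that with probability 1*

$$K_d^{-1}\sqrt{\kappa J_*}\le\liminf_n\langle J\rangle_n\le\limsup_n\langle J\rangle_n\le K_d\sqrt{\mu J_*}$$

*and $\limsup_n\langle D^2\rangle_n\le K_d\sqrt{\mu J_*}/\kappa$.*

If the $z_j$ have equal fourth moments, then $\mu\le d^2\kappa$, and the two bounds on $\langle J\rangle_n$ agree up to a factor depending only on $d$.

We call the input *exclusive* if $J_*=0$. Then $x_F$ lies almost surely on the union of the axes $\mathbb Rf_j$. Each axis carries mass because $E[z_j^2]=\lambda$, so the minimizing basis is unique up to order and signs.

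An exclusive input is *nondegenerate* if $N>d$ and, for every $j$,

$$E[z_j^2(v\cdot x)^2]>0\quad\text{for all nonzero }v\in\mathbb Rf_j\oplus F^\perp. \tag{2}$$

This says that the inputs containing feature $j$ span all the directions that exclusiveness permits.

**Theorem 2:**

*(a) If $\alpha>1/2$, the tied rows converge with probability 1. The limit of $c_{m+1}$ equals any given vector with probability 0.*

*(b) If $\alpha\le1/2$ and $J_*>0$, then with probability 1 the tied rows do not converge.*

*(c) If $2/5<\alpha\le1/2$ and the input is exclusive, then with probability 1 the tied rows converge to a signed permutation of $f_1,\dots,f_d$.*

*(d) If $\alpha\le2/5$ and the input is exclusive and nondegenerate, then with probability 1 the tied rows do not converge.*

For a nondegenerate exclusive input, the features are thus recovered with probability 1 when $2/5<\alpha\le1/2$, and with probability 0 otherwise. Every successful schedule in this family violates the usual condition $\sum\gamma_t^2<\infty$.

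Here is an informal explanation of the exponents. Motion within $F$ runs on the clock $\sum\gamma_t^2$, which must diverge if the initial basis is to be forgotten. At the exclusive basis the noise within $F$ vanishes, but fluctuations outside $F$ still displace the rows by about $\sqrt\gamma$. Such a displacement grows to order one with probability about $\sqrt\gamma$. The number of escapes is therefore governed by $\sum\gamma_t^{5/2}$.

The closest earlier results are the diffusion limits of Katzenberger (1991) and Li, Wang, and Arora (2022) near a manifold of equilibria. From them we take the idea of following a quantity conserved by the averaged equation. Their limits cover bounded intervals of the clock $\sum\gamma_t^2$, whereas our theorems concern the entire discrete trajectory. In particular, the noise responsible for the exponent $2/5$ disappears in their scaling. Section 5 discusses other related work.

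## 2. MOTION NEAR THE OPTIMAL SET

Fix an orthonormal eigenbasis $e_1,\dots,e_N$ with $e_{m+j}=f_j$. Let $\mathcal T_i$ be the compact manifold of $i\times N$ matrices with orthonormal rows satisfying $Qc_k=\lambda_kc_k$, and put $\mathcal T=\mathcal T_M$. Let $\delta(C)$ be the distance to $\mathcal T$. When it is small, let $C^\circ$ be the nearest point of $\mathcal T$. Write $\Phi_\tau$ for the flow of

$$\dot C=\bar h(C)=CQ-\mathrm{LT}[CQC^T]\,C .$$

The letter $K$ denotes positive constants independent of $t$. We write $E_t$ for expectation given the past, and $\Delta$ for the change in one step.

### 2.1. Approach to the Optimal Set

The three lemmas of this subsection use standard methods. We prove them because we need them with repeated eigenvalues and without clipping. Karhunen (1994) has a result like the first for Oja's subspace rule.

**Lemma 1:** *$\|C(t)\|\le2$ for all $t$.*

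*Proof.* Suppose $\|C\|\le2$, and let $v$ be a unit vector. Put $u=Cv$, $a=x\cdot v$, $s_i=\sum_{k\le i}y_ku_k$, $s=s_M$, and $R=\sum y_i^2u_i^2$. Then

$$|(C+\gamma h)v|^2=|u|^2+\gamma(2as-s^2-R)+\gamma^2\sum_iy_i^2(a-s_i)^2 .$$

Let $e=4a-s=x^T(4I-C^TC)v$. Cauchy–Schwarz gives $e^2\le4B(4-|u|^2)$. We also have $2as-s^2\le(e^2-s^2)/4$. Since $|y|^2\le4B$ and $s_i^2\le MR$,

$$\sum_iy_i^2(a-s_i)^2\le B(s^2+e^2)+8BMR .$$

As $8\gamma BM\le1$, it follows that $|(C+\gamma h)v|^2\le|u|^2+\gamma e^2\le4$. ∎

For fixed $x$, a step of (1) is a polynomial map whose Jacobian is invertible at $C=0$. Preimages of null sets are therefore null, and every $C(t)$ has a density.

**Lemma 2:** *$\delta(C(t))\to0$ with probability 1.*

*Proof.* Divide time into blocks $[t_n,t_{n+1})$, ending each as soon as its rates sum to at least 1. By Hoeffding's maximal inequality and Borel–Cantelli, the largest partial sum of $\gamma_t(x(t)x(t)^T-Q)$ within block $n$ tends to zero almost surely. Fix such an input sequence.

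Both $h$ and its derivatives in $C$ are linear in $xx^T$. Summation by parts and Gronwall's inequality then show that the trajectory follows $\Phi$ within block $n$ with error tending to zero. Applied to the linearized recursion, they show that the map across block $n$ converges to $\Phi_1$ together with its first derivative, uniformly on $\|C\|\le2$.

We use the following consequence of Benaïm (1999, Theorem 5.7 and Proposition 6.4). Suppose a bounded trajectory follows a flow in this asymptotic sense. Suppose also that, on a closed invariant region containing its limit set, some continuous function decreases strictly off equilibria and takes finitely many values on them. Then the limit set consists of equilibria, and the function is constant on it.

Assume inductively that the first $i-1$ rows approach $\mathcal T_{i-1}$. When they equal $T\in\mathcal T_{i-1}$, the flow fixes them and moves row $i$ by

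$$\dot c=Q_Tc-(c^TQc)c,\qquad Q_T=Q-\sum_{k<i}\lambda_kc_kc_k^T .$$

The function $\frac14(c^TQc)^2-\frac12c^TQQ_Tc$ has derivative $-\dot c^TQ\dot c$. At an equilibrium it equals $-\nu^2/4$, where $\nu=c^TQc$. There either $c=0$, or $c$ is a unit eigenvector of $Q_T$ with eigenvalue $\nu>0$. Hence the first $i$ rows approach the set $\mathcal Z_\nu$ of such equilibria for a single $\nu\le\lambda_i$. Since $\mathcal Z_{\lambda_i}=\mathcal T_i$, it remains to exclude $\nu<\lambda_i$.

On $\mathcal Z_\nu$ the Jacobian of the equation for row $i$ is the symmetric matrix

$$A=Q_T-\nu I-2\nu cc^T . \tag{3}$$

Let $\Pi$ project on the $\lambda_i$-eigenspace of $Q_T$. If $\nu<\lambda_i$, then $\Pi c=0$, the matrix $A$ equals $\lambda_i-\nu>0$ on the range of $\Pi$, and its other eigenvalues are smaller by a fixed amount. Near $\mathcal Z_\nu$, define $\Pi$ using the nearest $T\in\mathcal T_{i-1}$.

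Take $\varepsilon$ small and $n$ large. Consider the states at time $t_n$ whose trajectories are within $\varepsilon$ of $\mathcal Z_\nu$ at all block times from $t_n$ on. Suppose two of them differ only in row $i$, by a nonzero vector $X$ in the range of $\Pi$.

As long as $|(I-\Pi)X|\le|\Pi X|$, we have $|X|\le K\varepsilon$. The next block then multiplies $X$ by a matrix close to $e^A$ and changes $\Pi$ only slightly. This preserves the inequality and enlarges $|\Pi X|$ by a fixed factor greater than 1, which eventually contradicts $|X|\le K\varepsilon$.

By Fubini's theorem, these states form a null set, and so do their preimages at time zero. A union over $n$ and $\nu$ completes the induction. ∎

Fix a sufficiently small neighborhood $U$ of $\mathcal T$. Given a large $t_0$, let $\sigma$ be the first $t\ge t_0$ with $C(t)\notin U$. By Lemma 2, almost surely $\sigma=\infty$ for all sufficiently large $t_0$.

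**Lemma 3:** *On $U$ we have $\delta(\Phi_\tau C)\le Ke^{-\tau/K}\delta(C)$. If $\alpha<1$, then for each fixed large $t_0$,*

$$E[\delta(C(t))^2;\,t<\sigma]\le K\gamma_t\qquad(t\ge t_0). \tag{4}$$

*Proof.* On $\mathcal T$ the Jacobian of $\bar h$ is block triangular, with diagonal blocks (3) for $\nu=\lambda_i$. Block $i$ is negative semidefinite, and its kernel has dimension $\#\{j>i:\lambda_j=\lambda_i\}$. These dimensions sum to $\dim\mathcal T$. The Jacobian vanishes on the tangent space, so the map it induces on the normal space has only negative eigenvalues.

The orthogonal matrices commuting with $Q$ preserve the flow and act transitively on $\mathcal T$. Hence there is a single $L$ with $\delta(\Phi_LC)\le\delta(C)/2$ near $\mathcal T$, which gives the first claim.

The function $V(C)=\int_0^L\delta(\Phi_\tau C)^2d\tau$ is smooth and comparable to $\delta^2$, and $\dot V\le-\frac34\delta^2$. Thus $v_t=E[V(C(t));t<\sigma]$ satisfies $v_{t+1}\le(1-\gamma_t/K)v_t+K\gamma_t^2$. Since $\gamma_t-\gamma_{t+1}=o(\gamma_t^2)$, induction gives (4). ∎

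### 2.2. Conserved Coordinates

Write $C$ in the eigenbasis, and let $P$ be a minor formed from its first $l$ rows and any $l$ columns. Because $\mathrm{LT}[CQC^T]$ is triangular,

$$\dot P=\Big(\sum_{\text{chosen columns }j}\lambda_j-\sum_{i\le l}c_i^TQc_i\Big)P . \tag{5}$$

Fix $1\le k<d$. For each $k$-element set $S\subset\{1,\dots,d\}$, let $p_S$ be the minor of the first $m+k$ rows in the columns $e_1,\dots,e_m$ and $f_j$, $j\in S$. There are $n_k=\binom dk$ such minors, and together they form a vector $p\in\bigwedge^kF$. The factor in (5) is the same for all of them. Hence $q=p/|p|$, which is smooth near $\mathcal T$, is conserved by the flow.

At a point of $\mathcal T$ with tied rows $u_1,\dots,u_d$, we have $q=\pm u_1\wedge\dots\wedge u_k$. If $q(C(t))$ converges for every $k$, then the lines spanned by the tied rows converge. Since the steps tend to zero, the tied rows themselves then converge.

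On $\mathcal T$ put $\eta_i=u_i\cdot x$ and

$$I_k=E\sum_{i<j\le k}\eta_i^2\eta_j^2,\qquad J_k=E\sum_{i\le k<j}\eta_i^2\eta_j^2 .$$

These satisfy

$$I_1=0,\qquad I_d=J,\qquad I_{k+1}\le I_k+J_k\le J. \tag{6}$$

Also put $H=\sum_{i\le k}\eta_i^2$ and $Z_S=\sum_{j\in S}z_j^2$.

**Lemma 4:** *Uniformly on $U$,*

$$q(C+\gamma h)=q+\gamma\xi+\gamma^2b+O(\gamma^3),$$

*where $\xi$ and $b$ are smooth in $(C,x)$ and $E\xi=0$. On $\mathcal T$,*

$$\xi\perp q,\qquad E|\xi|^2=J_k,\qquad \big|Eb+\tfrac12J_kq\big|\le\sqrt{I_kJ_k}, \tag{7}$$

$$\xi_S=(Z_S-H)q_S+\omega_S\quad\text{with}\quad E\omega_S^2\le J_* . \tag{8}$$

*Proof.* The expansion is Taylor's theorem, and $E\xi=0$ because $q$ is conserved.

On $\mathcal T$, the update of each row is orthogonal to that row and to all earlier rows. The leading $m\times m$ minor therefore keeps its value $\pm1$, which we take to be $+1$. The tied rows acquire no component along $e_1,\dots,e_m$.

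Let $x'=\sum_{j>k}\eta_ju_j$, and let $q^{(i)}$ be $u_1\wedge\dots\wedge u_k$ with $u_i$ replaced by $x'$. The updated $p$ is

$$\bigwedge_{i\le k}\Big(u_i+\gamma\eta_i\sum_{j>i}\eta_ju_j\Big)=q+\gamma\sum_{i\le k}\eta_iq^{(i)}-\gamma^2\sum_{i\le k}\eta_iH_iq^{(i)}+O(\gamma^3),$$

where $H_i=\sum_{i<l\le k}\eta_l^2$. The second-order terms arise when factor $i$ contributes $u_l$ and factor $l$ contributes $x'$.

The $q^{(i)}$ have length $|x'|$ and are orthogonal to each other and to $q$. Normalizing gives

$$\xi=\sum_i\eta_iq^{(i)},\qquad b=-\tfrac12|\xi|^2q-\sum_i\eta_iH_iq^{(i)},\qquad|\xi|^2=H|x'|^2 .$$

Since $H_i\le H$, the sum in $b$ has length at most $|\xi|(\sum_i\eta_i^2H_i)^{1/2}$. Cauchy–Schwarz now gives (7).

Finally, $\xi+Hq$ is the derivative at $\gamma=0$ of the action of $I+\gamma x_Fx_F^T$ on $q$. In the basis $f_j$, its $S$ coordinate is $Z_Sq_S+\omega_S$, where

$$\omega_S=\sum_{j\in S,\,l\notin S}\pm z_jz_l\,q_{(S\setminus j)\cup l}.$$

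As $|q|=1$, we have $\omega_S^2\le\sum_{j<l}z_j^2z_l^2$. This proves (8). ∎

By (6) and (7), $|Eb|\le J$ on $\mathcal T$. For a smooth function $g(q)$, define on $\mathcal T$

$$\mathcal Lg=\nabla g\cdot Eb+\tfrac12E\,\nabla^2g[\xi,\xi].$$

The next lemma is an averaging argument of the kind used by Lamberton and Pagès (2002).

**Lemma 5:** *If $\alpha\le1/2$, then $\langle\mathcal Lg(C^\circ)\rangle_n\to0$ with probability 1.*

*Proof.* By Lemmas 2 and 4, $\Delta g$ is eventually the sum of $\gamma_t^2(\mathcal Lg(C^\circ)+o(1))$ and a martingale difference of size $O(\gamma_t)$. The clock $\tau_t=\sum_{l\le t}\gamma_l^2$ diverges, and $\sum\gamma_t^2/\tau_t^2<\infty$. By Kronecker's lemma the martingale is $o(\tau_t)$. Sum the increments, divide by $\tau_t$, and use the boundedness of $g$ on the unit sphere. ∎

## 3. PROOF OF THEOREM 1

We apply Lemma 5 to a smoothed $\ell^1$ norm of the minors. For $s>0$ let

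$$\varphi_s(r)=\int_0^r\arctan(u/s)\,du,\qquad g_s(q)=\sum_S\varphi_s(q_S).$$

Then $|\varphi_s'|\le\pi/2$ and $\varphi_s''(r)=s/(r^2+s^2)$, so

$$\mathcal Lg_s=\nabla g_s\cdot Eb+\frac s2\sum_S\frac{E\xi_S^2}{q_S^2+s^2}. \tag{9}$$

By Lemma 2, we may evaluate all averages at $C^\circ$ in place of $C$.

**Upper bound.** If $s\le1$ and $|r|\le1$, then $r\varphi_s'(r)\ge\pi r^2/4$. Hence (7) gives

$$\nabla g_s\cdot Eb\le-\frac\pi8J_k+\frac\pi2\sqrt{n_kI_kJ_k}\le-\frac\pi{16}J_k+\pi n_kI_k . \tag{10}$$

Both $Z_S$ and $H$ lie in $[0,|x_F|^2]$, so (8) gives $E\xi_S^2\le2\mu q_S^2+2J_*$. If $s^2\ge J_*/\mu$, the last term of (9) is therefore at most $n_k\mu s$. Lemma 5 yields

$$\limsup\langle J_k\rangle_n\le16n_k\limsup\langle I_k\rangle_n+6n_k\mu s .$$

Induction on $k$, using (6), gives $\limsup\langle J\rangle_n\le K_d\mu s$. Take $s=\sqrt{J_*/\mu}\le1$ if $J_*>0$, and let $s\to0$ along a sequence otherwise.

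**Distance to the basis.** For $S\ne S'$, equation (8) gives

$$q_Sq_{S'}(Z_S-Z_{S'})=(q_{S'}\xi_S-q_S\xi_{S'})-(q_{S'}\omega_S-q_S\omega_{S'}).$$

The right side has $L^2$ norm at most $\sqrt{J_k}+2\sqrt{J_*}\le3\sqrt J$. On the left, $E(Z_S-Z_{S'})^2\ge2\kappa-2J_*$. Thus $2\kappa q_S^2q_{S'}^2\le11J$. Choose $S_0$ with $q_{S_0}^2\ge1/n_k$. Then

$$q_S^2\le6n_kJ/\kappa\qquad(S\ne S_0). \tag{11}$$

For every $k$, the projector on the span of $u_1,\dots,u_k$ is consequently within $K_d\sqrt{J/\kappa}$ of a matrix diagonal in the basis $f_j$. Taking differences, the same holds for each $u_ku_k^T$. Each $u_k$ is then within $K_d\sqrt{J/\kappa}$ of some $\pm f_j$. Orthogonality makes these indices distinct when the bound is small, and $D$ is bounded in any case. Therefore $D^2\le K_dJ/\kappa$ on $\mathcal T$, and the claim about $D$ follows from the upper bound.

**Lower bound.** We may assume $J_*>0$. Take $s^2=J_*/\kappa$. By (11), $q_S^2+s^2\le7n_kJ/\kappa$ for $S\ne S_0$. Since $\xi\perp q$, Cauchy–Schwarz gives

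$$\sum_{S\ne S_0}\xi_S^2\ge q_{S_0}^2|\xi|^2\ge|\xi|^2/n_k .$$

Substituting in (9) and using $|Eb|\le J$, we obtain

$$\mathcal Lg_s\ge-2\sqrt{n_k}\,J+\frac{s\kappa}{14n_k^2}\,\frac{J_k}{J}.$$

By (6), $\sum_{k<d}J_k\ge J$. Summing over $k$ and applying Lemma 5 gives $\liminf\langle J\rangle_n\ge s\kappa/K_d=\sqrt{\kappa J_*}/K_d$. ∎

## 4. PROOF OF THEOREM 2

### 4.1. Part (a)

Here $\sum\gamma_t^2<\infty$. By Lemma 4, $\Delta q$ is eventually a martingale difference of size $O(\gamma_t)$ plus a term of size $O(\gamma_t^2)$. Hence $q$ converges for every $k$, and so do the tied rows.

Fix a unit vector $u\in F$. We show that $c_{m+1}\to u$ has probability zero by comparing nearby trajectories. Keep only the first $m+1$ rows, and take $k=1$. Let $\mathcal N$ consist of the matrices whose first $m$ rows are within a small fixed distance of $\mathcal T_m$ and whose last row is within that distance of $u$.

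Let $P$ project on $F\cap u^\perp$, and let $v$ be a unit vector in its range. At a large time $t_0$, start two trajectories in $\mathcal N$ from $C$ and from $C_\zeta$, the matrix obtained by adding $\zeta v$ to the last row, where $\zeta>0$. Give them the same inputs, and stop at the first time $\sigma'$ when either leaves $\mathcal N$. Let $X$ be the difference of their last rows and $Y$ the difference of their values of $q$. The constants below do not depend on $t_0$ or $\zeta$.

When the first $m$ rows lie in $\mathcal T_m$ and the last is $u$, the derivative of $q$ in the last row is $\pm P$. Moreover, the matrix (3) satisfies $A\le-a(I-P)$ for some $a>0$. For $\mathcal N$ small and $t_0$ large, it follows that

$$E_t|X(t+1)|^2\le(1-a\gamma_t)|X|^2+2a\gamma_t|Y|^2 .$$

By smoothness and $E\xi=0$, $\Delta Y$ is a martingale difference of size $O(\gamma_t|X|)$ plus $O(\gamma_t^2|X|)$. In particular,

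$$E_t|Y(t+1)|^2\le|Y|^2+K\gamma_t^2|X|^2 .$$

The larger of $E[|X|^2;t<\sigma']$ and $2E[|Y|^2;t<\sigma']$ therefore grows by at most a factor $1+K\gamma_t^2$ per step, and remains below $K\zeta^2$.

Put $R=\sum_{t\ge t_0}\gamma_t^2$. The total change of the stopped $Y$ has mean square at most $K\zeta^2R$, while $|Y(t_0)|\ge\zeta/2$. Hence $\Pr(\sigma'=\infty,\ Y\to0)\le KR$.

Let $\chi(C)$ indicate that the trajectory started from $C$ at time $t_0$ stays in $\mathcal N$ and that its last row tends to $u$. We have shown that $E[\chi(C)\chi(C_\zeta)]\le KR$. For each input sequence, $\chi(C_\zeta)\to\chi(C)$ in $L^1(dC)$ as $\zeta\to0$, by continuity of translation. Thus $E\chi(C)\le KR$ for almost every $C$.

Since $C(t_0)$ has a density and is independent of later inputs, $E\chi(C(t_0))\le KR$. As $t_0\to\infty$, the left side increases to $\Pr(c_{m+1}\to u)$ by Lemma 2, and $R\to0$. ∎

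### 4.2. Part (b)

With probability 1, Lemma 5 holds for all monomials $g$, and hence for all polynomials. Suppose the tied rows converge, so that $q\to q^*$ for each $k$. For $g=|q-q^*|^2$, equation (7) shows that $\mathcal Lg$ tends to the value of $J_k$ at the limit. This value must be zero.

Thus, whenever $\alpha\le1/2$, almost surely *any limit of the tied rows has $J=0$*. This is impossible if $J_*>0$. ∎

### 4.3. Part (c)

We now let the smoothing shrink with time, taking $s=s_t=\sqrt{\gamma_t}$. On an interval of length $s$, the function $\varphi_s''$ varies by a factor of at most 3. Thus for $|e|\le s$,

$$\frac16\,\frac{se^2}{r^2+s^2}\le\varphi_s(r+e)-\varphi_s(r)-\varphi_s'(r)e\le\frac32\,\frac{se^2}{r^2+s^2}. \tag{12}$$

We also have

$$\partial_s\varphi_s(r)=-\tfrac12\log(1+r^2/s^2). \tag{13}$$

Since $J_*=0$, the term $\omega_S$ in (8) vanishes. For $t_0\le t<\sigma$ this gives

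$$|\Delta q_S|\le K\gamma_t(|q_S|+\delta+\gamma_t)\le s_t .$$

The remainder in (12) is then at most $K\gamma_t^2(s_t+\delta^2/s_t)$. Replacing $C$ by $C^\circ$ in $Eb$, and $q(C^\circ)$ by $q(C)$ in (7), costs $K\gamma_t^2\delta$, which obeys the same bound. Using (10) and (13), we find

$$E_t\,\Delta g_{s_t}(q)\le\gamma_t^2\Big(-\frac\pi{16}J_k+\pi n_kI_k\Big)+K\gamma_t^2\Big(s_t+\frac{\delta^2}{s_t}\Big)+n_k\int_{s_{t+1}}^{s_t}\log(1+u^{-2})\,du ,$$

where $I_k$ and $J_k$ are evaluated at $C^\circ$.

Take expectations on $\{t<\sigma\}$ and sum over $t\ge t_0$. The left side telescopes and is bounded. By (4), the middle terms contribute at most $K\sum\gamma_t^{5/2}$, which is finite because $\alpha>2/5$. The integrals also have a finite sum. Hence

$$E\sum_{t_0\le t<\sigma}\gamma_t^2J_k\le K+16n_k\,E\sum_{t_0\le t<\sigma}\gamma_t^2I_k .$$

Induction with (6) gives $E\sum_{t_0\le t<\sigma}\gamma_t^2J(C^\circ)<\infty$.

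By Lemma 4, both $|E_t\Delta q|$ and $E_t|\Delta q|^2$ are at most $K\gamma_t^2(J(C^\circ)+\delta+\gamma_t)$. Their sums up to $\sigma$ have finite expectation, so the stopped $q$ converges almost surely for every $k$. Letting $t_0\to\infty$ shows that the tied rows converge. By Section 4.2 their limit has $J=0$, and it is therefore a signed permutation of $f_1,\dots,f_d$. ∎

### 4.4. Part (d)

By Section 4.2, any limit of $c_{m+1}$ along with the other tied rows is some $\pm f_j$. After relabeling, it suffices to exclude $c_{m+1}\to f_1$.

Suppose this has positive probability. By Egorov's theorem there are deterministic numbers $\varepsilon_t\to0$ and a large $t_0$ such that, with positive probability,

$$\delta(C(t))+|c_{m+1}(t)-f_1|\le\varepsilon_t\quad\text{for all }t\ge t_0 .$$

Redefine $\sigma$ as the first $t\ge t_0$ at which this inequality fails. Then (4) still holds, and $\Pr(\sigma=\infty)>0$. The estimates below are for large $t<\sigma$. We put $\Gamma_n=\sum_{t<n}\gamma_t^{5/2}$, which diverges, and write $\partial_h$ for the derivative in the direction $h(C,x)$.

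**Coordinates.** For a vector $u$, let $\bar u$ be the unique vector in $u+\mathrm{span}(c_1,\dots,c_m)$ that is orthogonal to $e_1,\dots,e_m$. Define

$$w=\frac{\bar c_{m+1}}{f_1\cdot\bar c_{m+1}},\qquad r=f_2\cdot w,\qquad a_l=\begin{cases}f_2\cdot\bar e_l,&l\le m,\\ e_l\cdot w,&l>m+d.\end{cases}$$

By Cramer's rule, $r$ and each $a_l$ are, up to sign, ratios of two minors with the same rows. By (5), the flow conserves $r$, and $\dot a_l$ is a constant multiple of $a_l$. Also $r=O(\varepsilon_t)$ and $a_l=O(\delta)$.

These quantities depend only on the spans of the first $m$ and first $m+1$ rows. The triangular term of $h$ does not affect their first derivatives, which can therefore be computed from $C\mapsto C(I+\gamma xx^T)$. This gives

$$\partial_hw=(w\cdot x)\big(\bar x-(f_1\cdot\bar x)w\big),\qquad \partial_h\bar e_l=-\big((e_l-\bar e_l)\cdot x\big)\bar x\quad(l\le m).$$

Write $x_l=e_l\cdot x$, and note that $f_j\cdot\bar x=z_j+\sum_{l\le m}x_l\,(f_j\cdot\bar e_l)$. Using $z_iz_j=0$ for $i\ne j$, we obtain

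$$\partial_hr=z_2\Big(rz_2+\sum_{l>m+d}a_lx_l\Big)+z_1\Big(-rz_1+\sum_{l\le m}a_lx_l\Big)+O(\varepsilon_t\delta).$$

The two main terms are never both nonzero. Let $v$ be any one of the $a_l$; there is one because $N>d$. Condition (2) gives

$$E(\partial_hr)^2\ge(r^2+v^2)/K-K\varepsilon_t^2\delta^2 . \tag{14}$$

Up to $O(\varepsilon_t)$, the derivative $\partial_hv$ equals $z_1x_l$ if $l>m+d$ and $-z_2x_l$ if $l\le m$. Hence (2) also gives $E(\partial_hv)^2\ge1/K$.

**The transverse fluctuations persist.** Let $G(u)=u^2/(1+u^2)$ and $G_t=G(v/s_t)$, where again $s_t=\sqrt{\gamma_t}$. We have $|uG'|\le2G$ and $G''\ge2-12G$, and $G'''$ is bounded. Moreover,

$$E_t\Delta v=O(\gamma_t|v|+\gamma_t^2),\qquad E_t(\Delta v)^2\ge\gamma_t^2/K,\qquad|\Delta v|\le K\gamma_t .$$

Decreasing $s_t$ can only increase $G_t$. Taylor's theorem therefore gives $E_t\Delta G_t\ge\gamma_t(1/K-KG_t)$.

Multiply by $\gamma_t^{3/2}$, take expectations on $\{t<\sigma\}$, and sum. The left side stays bounded, by summation by parts. Thus

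$$\liminf_n\frac1{\Gamma_n}\sum_{t_0\le t<n}\gamma_t^{5/2}E[G_t;\,t<\sigma]\ge\frac{\Pr(\sigma=\infty)}K>0 . \tag{15}$$

**Removing the drift of $r$.** Write $E_t\Delta r=\gamma_t^2\beta(C)+O(\gamma_t^3)$, with $\beta$ smooth. On $\mathcal T$, let $\rho_j=f_j\cdot c_{m+1}$ and $\eta=c_{m+1}\cdot x$. As in Lemma 4,

$$\Delta r=\frac{\gamma\eta(z_2-rz_1)}{\rho_1+\gamma\eta(z_1-\eta\rho_1)} .$$

Expanding and using exclusiveness gives

$$\beta=r\big(\rho_2^2Ez_2^4+(1-\rho_1^2)Ez_1^4\big)\qquad\text{on }\mathcal T. \tag{16}$$

At $C^\circ$, the factor multiplying $r$ lies in $[0,K\varepsilon_t^2]$.

The difference $\ell(C)=\beta(C)-\beta(C^\circ)$ is smooth and $O(\delta)$. Given $\theta>0$, Lemma 3 provides $L$ with $|\ell(\Phi_LC)|\le\theta\delta(C)$. Set

$$\psi(C)=\int_0^L\ell(\Phi_\tau C)\,d\tau,\qquad\tilde r_t=r(C(t))+\gamma_t\psi(C(t)).$$

Then $\dot\psi=\ell\circ\Phi_L-\ell$. Since $\gamma_t-\gamma_{t+1}=O(\gamma_t^3)$, we have

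$$\Delta\tilde r=\gamma_t\partial_hr+O_\theta(\gamma_t^2),\qquad E_t\Delta\tilde r=\gamma_t^2\big(\beta(C^\circ)+\ell(\Phi_LC)\big)+O_\theta(\gamma_t^3).$$

Only the constants marked with $\theta$, and the time from which the estimates hold, depend on $\theta$.

**The contradiction.** For large $t$ we have $r(C^\circ)=\tilde r+O(\delta)$. Since $\varphi_s'(\tilde r)$ has the sign of $\tilde r$, equation (16) gives $\varphi_s'(\tilde r)\beta(C^\circ)\ge-K\varepsilon_t^2\delta$. By (14),

$$E_t(\Delta\tilde r)^2\ge\gamma_t^2\big((\tilde r^2+v^2)/K-K\varepsilon_t^2\delta^2-K_\theta\gamma_t^2\big).$$

Also $(\tilde r^2+v^2)/(\tilde r^2+s_t^2)\ge G_t$. By (13), decreasing $s$ increases $\varphi_s$. The lower bound in (12) now yields

$$E_t\,\Delta\varphi_{s_t}(\tilde r_t)\ge\gamma_t^{5/2}G_t/K-K(\theta+\varepsilon_t^2)\gamma_t^2\delta-K\varepsilon_t^2\gamma_t^{3/2}\delta^2-K_\theta\gamma_t^3 .$$

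Take expectations on $\{t<\sigma\}$, sum, and divide by $\Gamma_n$. The left side tends to zero because the stopped $\tilde r$ is bounded. Applying (4) to the error terms gives

$$\limsup_n\frac1{\Gamma_n}\sum_{t_0\le t<n}\gamma_t^{5/2}E[G_t;\,t<\sigma]\le K\theta .$$

Since $\theta$ is arbitrary, this contradicts (15). ∎

## 5. RELATED ALGORITHMS

### 5.1. Explicit Normalization

For exclusive inputs, the sample correlation matrix of $x_F$ is diagonal in the basis $f_j$, so the data do reveal the features. An online rule need not retain this information.

Consider the rule that replaces $c$ by the unit vector along $c+\gamma(c\cdot x)x$ (Oja, 1982; Oja & Karhunen, 1985). On the unit sphere it agrees with the first row of GHA to first order in $\gamma$. Take $N=d=2$, let the second row be perpendicular to $c$, and let the input distribution be invariant under a quarter turn.

If the input is exclusive, the increments of $\log|(c\cdot f_2)/(c\cdot f_1)|$ are

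$$\log(1+\gamma_tz_2^2)-\log(1+\gamma_tz_1^2).$$

They are independent and symmetric. By the zero-one law, their sum almost surely tends to neither $+\infty$ nor $-\infty$. From a start off the axes, this rule therefore fails to converge to a feature under every deterministic schedule. GHA succeeds on the same inputs, by Theorem 2(c).

If $J_*>0$, let $\vartheta$ be the angle of $c$ from $f_1$. Then

$$J(\vartheta)=J_*+(\mu/4-2J_*)\sin^22\vartheta,\qquad\Delta\vartheta=\gamma y_1y_2-\gamma^2y_1^3y_2+O(\gamma^3).$$

The symmetry gives $E[y_1^3y_2]=-J'/4$. For $\alpha\le1/2$, the argument of Lemma 5 applies with $\mathcal Lg=\frac12\sqrt J(\sqrt Jg')'$. Every limit of the weighted empirical distribution is thus uniform in the variable $\int d\vartheta/\sqrt J$, and

$$\langle J\rangle_n\to\int J^{1/2}d\vartheta\Big/\int J^{-1/2}d\vartheta .$$

As $J_*/\mu\to0$, this has order $\mu/\log(\mu/J_*)$, compared with $\sqrt{\mu J_*}$ for GHA. Terms of order $\gamma^2$ in the update account for the whole difference.

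### 5.2. Streaming Principal Components

Finite-sample bounds are known for Oja's single neuron (Chou & Wang, 2020) and for normalized algorithms, including bounds that need no eigenvalue gap (Allen-Zhu & Li, 2017; Gu, Kumar, Tian, & Yang, 2026). The gap-free error measures do not distinguish between bases of an eigenspace, and so do not address the selection studied here.

### 5.3. Selection by Noise

Noise is known to favor sparse solutions in overparametrized regression (HaoChen, Wei, Lee, & Ma, 2021; Li et al., 2022). It can also attract stochastic gradient descent to invariant sets on which it degenerates (Chen, Kunin, Yamamura, & Ganguli, 2023). The preference in Theorem 1 has a similar origin.

Using a diffusion approximation, Pashakhanloo (2025) shows that transverse fluctuations cause motion with variance of order $\gamma^3$ per step in Hebbian subspace networks. This is the noise that acts in Theorem 2(d). Its amplification by the noise within $F$ changes the relevant series from $\sum\gamma_t^3$ to $\sum\gamma_t^{5/2}$.

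## 6. EXAMPLES

### 6.1. An Input with Eight Values

Let $x$ be uniform on the points $(\pm1,0,\pm\frac12)$ and $(0,\pm1,\pm\frac12)$, and let $M=2$. Then $Q=\mathrm{diag}(\frac12,\frac12,\frac14)$, and the input is exclusive and nondegenerate. Each of the following holds with probability 1:

- For $\alpha=1$, the rows converge to mixtures of the first two axes.
- For $\alpha=1/2$, they converge to those axes.
- For $\alpha=1/3$, we have $\langle D^2\rangle_n\to0$, but the rows do not converge.

### 6.2. Independent Sparse Sources

Let $N=d$, and let the inputs be an orthogonal mixture of independent sources. Each source equals a random sign with probability $p<1/3$ and is zero otherwise. A unit vector $u$, written in source coordinates, has output fourth moment $3p^2+(p-3p^2)\sum u_j^4$. The source basis therefore minimizes $J$, with $J_*=\binom d2p^2$ and $\kappa=p$.

For fixed $d$ and $\alpha\le1/2$, Theorem 1 gives an average co-activity of order $p^{3/2}$, whereas a typical basis has co-activity of order $p$. The average squared distance to the source basis is $O(\sqrt p)$. The linear network thus separates sufficiently sparse sources approximately, although its input is white.

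### 6.3. Two Textures

Take an equal mixture of a texture and its quarter turn, each symmetric under horizontal and vertical reflection. An eigenvector that is odd under one reflection and even under the other is orthogonal to its own quarter turn and has the same eigenvalue. Suppose two such edge masks span $F$.

Scale their responses to have fourth moment 1, and suppose each responds to the other's texture with amplitude at most $\varepsilon$. Their co-activity is then $O(\varepsilon^2)$. By the reflection symmetry, they minimize $J$ when $\varepsilon$ is small. For $\alpha\le1/2$, Theorem 1 shows that the average squared distance from the learned masks to this selective pair is asymptotically $O(\varepsilon)$.

Sanger used one finite image, a fixed rate, and a short run. Our result concerns the symmetric ensemble, and we do not claim that it explains that particular run.

## CONCLUSION

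We have shown that, at a repeated eigenvalue, the Generalized Hebbian Algorithm distinguishes between solutions that its optimality principle treats as equal. For bounded independent samples and $\alpha\le1/2$, its average co-activity obeys a square-root law in every multiplicity. For nondegenerate exclusive inputs, it recovers the features exactly when $2/5<\alpha\le1/2$.

The selection is slow, and our constant $K_d$ grows rapidly with $d$, so we do not propose GHA as a replacement for nonlinear methods of source separation. The true dependence on $d$ remains open, as does the behavior for temporally correlated inputs.

## REFERENCES

Allen-Zhu, Z., & Li, Y. (2017). First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate. In *IEEE Symposium on Foundations of Computer Science*.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII* (pp. 1–68). Berlin: Springer.

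Chen, F., Kunin, D., Yamamura, A., & Ganguli, S. (2023). Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. In *Advances in Neural Information Processing Systems*, **36**.

Chou, C.-N., & Wang, M. B. (2020). ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. In *Conference on Learning Theory*. arXiv:1911.02363.

Gu, A., Kumar, S., Tian, K., & Yang, C. (2026). Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy. arXiv:2609.26508.

HaoChen, J. Z., Wei, C., Lee, J. D., & Ma, T. (2021). Shape matters: Understanding the implicit bias of the noise covariance. In *Conference on Learning Theory*.

Hyvärinen, A., & Oja, E. (1998). Independent component analysis by general nonlinear Hebbian-like learning rules. *Signal Processing*, **64**, 301–313.

Jolliffe, I. T. (1989). Rotation of ill-defined principal components. *Applied Statistics*, **38**, 139–147.

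Kanavati, F., Katsnith, L., & Tsuneki, M. (2023). σ-PCA: A building block for neural learning of identifiable linear transformations. arXiv:2311.13580.

Karhunen, J. (1994). Stability of Oja's PCA subspace rule. *Neural Computation*, **6**, 739–747.

Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, **19**, 1587–1628.

Lamberton, D., & Pagès, G. (2002). Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, **8**, 367–405.

Li, Z., Wang, T., & Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. In *International Conference on Learning Representations*. arXiv:2110.06914.

Oja, E. (1982). A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, **15**, 267–273.

Oja, E., & Karhunen, J. (1985). On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications*, **106**, 69–84.

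Pashakhanloo, F. (2025). Contribution of task-irrelevant stimuli to drift of neural representations. arXiv:2510.21588.

Sanger, T. D. (1989). Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks*, **2**, 459–473.
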